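# On Riemannian Distance and the Number of Newton Systems in Deterministic Homotopy Methods for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd proposed that the difficulty of passing from one central point to another be measured by the Riemannian distance $d$ between their parameter vectors. Along a shortest path $O(1+d)$ Newton steps suffice, but that path depends on the point being sought. We determine the cost of not knowing it, for semidefinite programs with $n\times n$ matrices. We consider deterministic methods whose only access to the constraint operator is the solution of Newton systems, with arbitrary scalings and right-hand sides. For $d$ between an absolute constant and $\sqrt n$, the optimal worst-case number of systems is
$$\Theta\big(\sqrt n\,\ln(1+e^{d/4}/\sqrt n)\big).$$
This is $\Theta(e^{d/4})$ when $d\le 2\ln n$. In particular, a rank-two change of the central point, at distance $O(\ln n)$, can force such a method to solve $\Omega(\sqrt n)$ systems before it finds even a feasible point. The upper bound is attained by following explicit polygonal paths in parameter space.

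**Key words:** homotopy methods, semidefinite programming, warm starts, Riemannian metrics, oracle complexity

## 1 Introduction

This paper studies the work needed to reoptimize a semidefinite program after its right-hand side, cost and barrier parameter have changed. A homotopy method joins the old parameter vector to the new one by a path and follows the corresponding central points with Newton steps. Todd [14] put a Riemannian metric on parameter space in which a path of length $\ell$ can be followed in $O(1+\ell)$ steps. His thesis was that the distance $d$ between two parameter vectors measures the complexity of getting from one solution to the other. He developed it for linear programming and indicated that the theory carries over to semidefinite programming.

One question is left open by this theory. A shortest path is easy to write down when both central points are known, but an algorithm knows only the first. Can it still finish in a number of steps comparable to $d$, or at least polynomial in $d$?

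For semidefinite programming we show that the answer is no, for every deterministic method that accesses the constraints only through Newton systems. We also find the correct order. If $n$ is the order of the matrices and $d$ lies between an absolute constant and $\sqrt n$, the best possible worst-case number of systems is within constant factors of
$$\Phi(n,d):=\sqrt n\,\ln\big(1+e^{d/4}/\sqrt n\big). \tag{1.1}$$
Thus the complexity grows like $e^{d/4}$ until it reaches $\sqrt n$, at $d=2\ln n$. Each further unit of distance costs order $\sqrt n$ systems.

To give an example, let the old central point be $X_0=S_0=I$. Let the new primal central point have eigenvalues $64n+1$ and $1/(64n+1)$, with all the others equal to one. Then $d=2\ln(64n+1)$. For large $n$, a deterministic method that solves at most a small multiple of $\sqrt n$ systems fails badly on some instance of this kind. Its output is not feasible, and is at best an additive constant closer to the target than $X_0$ was. The reason is that a limited number of linear tests cannot tell one large eigenvalue, with an unknown eigenvector, from many moderate ones.

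The upper bound supports Todd's advice that the choice of path matters. The straight segment between the parameter vectors can have length of order $e^{d/(2\sqrt2)}$. We reach the optimal exponent by adjusting the right-hand side and the cost at different rates.

The lower bound is an oracle bound for deterministic methods. It does not cover randomized methods, for which the question remains open. Nor does it cover methods that use the entries of the constraint operator in other ways, for instance to build a weighted barrier [12]. We claim no lower bound for linear programming.

Section 2 defines the class of methods. Section 3 describes the metric and states the main theorem. Section 4 constructs the paths that give the upper bound. Section 5 derives the lower bound from two lemmas, which are justified in Section 6.

The closest earlier work compares particular paths with geodesics. Nesterov and Todd [10] showed that the primal-dual central path is within a factor $\sqrt2$ of being shortest, and gave a related result for a shifted path. Nesterov and Nemirovski [9] compared the primal central path of a bounded set with a geodesic, up to a factor of order $\nu^{1/4}$ for a barrier with parameter $\nu$. Warm-start bounds in terms of data perturbations or reference points appear in Yıldırım and Wright [17] and Nesterov [8]. Dvurechensky and Nesterov [4] minimize a self-concordant function in about the square root of the initial gap in function value, and Lemma 4.2 is a two-parameter relative of that estimate. Permenter [11] analyzes recentering through a symmetric divergence, and Lemma 3.2 adapts his bounds. The lower bounds of [1, 15] concern specific families of path-following methods. We know of no earlier lower bound for semidefinite programming that is superpolynomial in $d$.

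Our adversary is a resisting oracle in the sense of Nemirovski and Yudin [7]. It uses a Kashin-type splitting of matrix space (cf. [13]). It also uses an argument about joint numerical ranges that borrows from Li and Poon [6] and from the nearest-point proof in Bárány [2].

We write $\mathbb S$ for the symmetric $n\times n$ matrices, with the trace inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $\operatorname{eig}_j(B)$ is the $j$th largest eigenvalue of $B$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Homotopy methods for semidefinite programming

Fix a surjective linear map $A:\mathbb S\to\mathbb R^m$ and consider the dual problems
$$\min\{\langle C,X\rangle: AX=b,\ X\succeq0\},\qquad \max\{b^\top y: A^*y+S=C,\ S\succeq 0\}.$$
Let $\Lambda$ be the set of triples $\lambda=(b,C,\mu)$ with $\mu>0$ for which both problems are strictly feasible. For $\lambda\in\Lambda$ the system
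$$AX=b,\qquad A^*y+S=C,\qquad XS=\mu I,\qquad X,S\succ0$$
has a unique solution, which depends smoothly on $\lambda$. We call $(X,S)$ the *center* for $\lambda$.

Put $L:=\ker A$, and represent the data by matrices $P,Q$ with $b=AP$ and $C=Q$. The linear equations then read
$$X\in P+L,\qquad S\in Q+L^\perp. \tag{2.1}$$

### 2.1 Newton systems

Call a linear operator $H$ on $\mathbb S$ *positive* if $\langle Z,HZ\rangle>0$ for all $Z\neq0$. It need not be self-adjoint. A *Newton system* is specified by a positive $H$ and a matrix $r\in\mathbb S$. Its solution is the unique pair $x,s\in\mathbb S$ with
$$x\in L,\qquad s\in L^\perp,\qquad Hx+s=r. \tag{2.2}$$

The usual equations for a search direction,
$$A\,\Delta X=AR_1,\qquad A^*\Delta y+\Delta S=R_2,\qquad H\Delta X+\Delta S=R_3,$$
take this form with $x=\Delta X-R_1$ and $s=\Delta S-R_2$. Hence (2.2) includes feasible and infeasible steps, primal, dual and Nesterov–Todd scalings, and the Hessian of any barrier. With $H$ the identity it gives the orthogonal projection onto $L$. If $A$ is taken to be the projection onto $L^\perp$, a product with $A$ or $A^*$ is therefore also one Newton system.

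### 2.2 The methods

An *instance* consists of $L$ and two parameter vectors $\lambda_0,\lambda_1\in\Lambda$, with centers $(X_0,S_0)$ and $(X_1,S_1)$. A *method* is given $X_0$, $S_0$, $\mu_0$, $\mu_1$ and matrices $P,Q$ representing $\lambda_1$. It chooses Newton systems one at a time, receives their exact solutions, and finally outputs a matrix $\hat X\in\mathbb S$.

The method is deterministic and has no other access to $L$. Its computations are otherwise unrestricted, and it need not follow a path or stay inside the cone. We count only the Newton systems.

## 3 The metric and the complexity of reoptimization

For $X\succ0$ let $\|Z\|_X:=\|X^{-1/2}ZX^{-1/2}\|$. The induced distance between positive definite matrices is
$$\delta(X,Y)=\|\ln(X^{-1/2}YX^{-1/2})\|.$$
The geodesic from $X$ to $Y$ is $X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$, and congruences and inversion are isometries [3, Chapter 6].

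As in [14, (3.11) and (3.13)], the length of a path in $\Lambda$ is the integral of $(\|\dot X\|_X^2+\|\dot S\|_S^2)^{1/2}$ along its centers. We write $d_\Lambda$ for the resulting distance.

We say that a method *solves* an instance if $\hat X\succ0$ and $\delta(\hat X,X_1)\le 0.1$. Our main result is the following, with $\Phi$ as in (1.1).

**Theorem 3.1**

(a) *There is a method that solves every instance with $O(\Phi(n,d))$ Newton systems, where $d=d_\Lambda(\lambda_0,\lambda_1)$. It needs no knowledge of $d$.*

(b) *There is an absolute constant $d_0$ such that, if $d_0\le d\le\sqrt n$, every method needs $\Omega(\Phi(n,d))$ Newton systems to solve some instance with $d_\Lambda(\lambda_0,\lambda_1)=d$.*

Some upper limit on $d$ is necessary in (b), because $n(n+1)/2$ systems reveal $L$ completely.

### 3.1 The distance in closed form

**Lemma 3.1** $\ d_\Lambda(\lambda_0,\lambda_1)^2=\delta(X_0,X_1)^2+\delta(S_0,S_1)^2$.

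*Proof.* The right-hand side is the squared distance in the product metric, so it is a lower bound. Let $X_t$ be the geodesic from $X_0$ to $X_1$, and let $\mu_t=\mu_0^{1-t}\mu_1^t$. Then $S_t=\mu_tX_t^{-1}$ is the geodesic from $S_0$ to $S_1$. The pair $(X_t,S_t)$ is the center for $(AX_t,S_t,\mu_t)$, so the bound is attained. □

We can normalize an instance without solving any system. Let $\rho=(\mu_1/\mu_0)^{1/2}$. The pair $(\rho X_0,\rho S_0)$ is the center for $(\rho b_0,\rho C_0,\mu_1)$. If $u$ lists the logarithms of the eigenvalues of $(\rho X_0)^{-1}X_1$, then Lemma 3.1 gives
$$d_\Lambda(\lambda_0,\lambda_1)^2=2\|u\|^2+2n\ln^2\rho .$$
A congruence and a scaling of the cost transform Newton systems into Newton systems. We may therefore assume from now on that
$$X_0=S_0=I,\qquad \mu_0=\mu_1=1,\qquad \sqrt2\,\|u\|\le d, \tag{3.1}$$
where $X_1$ has eigenvalues $e^{u_i}$. All our paths keep $\mu=1$. By the *$X$-length* of such a path we mean the length of its curve of primal centers.

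### 3.2 Following a path

We use the Bregman divergence of the barrier and its symmetrization:
$$\psi(X,Y):=\langle X,Y^{-1}\rangle-n-\ln\det X+\ln\det Y,\qquad h(X,Y):=\psi(X,Y)+\psi(Y,X).$$
Both are nonnegative. The power series of $\cosh$ shows that $\delta^2\le h\le2\cosh\delta-2$.

Let $X$ be the primal center for $(AP,Q,1)$. For $V\succ0$ define $D=D(V;P,Q)$ by
$$V^{1/2}(I+D)V^{1/2}\in P+L,\qquad V^{-1/2}(I-D)V^{-1/2}\in Q+L^\perp .$$
This is one Newton system, with $HZ=V^{-1}ZV^{-1}$. The matrix $D$ is affine in $(P,Q)$.

**Lemma 3.2** *If $\|D\|\le1/16$ then $\delta(V,X)\le0.07$, and if $\|D\|\ge1/4$ then $\delta(V,X)\ge0.22$. If $\|D\|<1$, then $V_+:=V^{1/2}(I+D)V^{1/2}$ satisfies $\|D(V_+;P,Q)\|\le\|D\|^2$.*

*Proof.* Scale so that $V=I$, and write $\theta=\|D\|$ and $h=h(I,X)$. The matrices $I+D-X$ and $I-D-X^{-1}$ are orthogonal, so
$$\theta^2+h=\langle D,X-X^{-1}\rangle\le\theta\,(h^2+4h)^{1/2}.$$
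Squaring gives $|h-\theta^2|\le\theta h$. Hence $\theta\le1/16$ implies $h\le1/240$, and $\theta\ge1/4$ implies $h\ge1/20$. The first two claims follow.

Now rescale so that $V_+$ becomes $I$. The feasible pair $(I+D,I-D)$ becomes $(I,I-D^2)$. The new direction is then the orthogonal projection of $D^2$ onto the rescaled $L$. □

Thus one system advances the center by $0.15$ along any given path, which is the matrix form of Hypothesis 3.1 in [14]. A method that was told the geodesic would need $O(1+d)$ systems. On a polygonal path the step sizes can also be computed.

**Lemma 3.3** *A given polygonal path from $\lambda_0$ to $\lambda_1$ in $\Lambda$, with $\mu=1$, $k$ edges and $X$-length $\ell$, can be followed with at most $2(k+7\ell)$ systems. The result solves the instance.*

*Proof.* Start with $V=I$ and maintain $\|D\|\le1/16$ at the current parameter. Two systems give $D$ along the whole current edge. Advance to the last point of the edge at which $\|D\|\le1/4$, and replace $V$ by $V_+$. By Lemma 3.2 the invariant is restored. Also, unless the end of the edge was reached, the center has moved by at least $0.15$. □

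## 4 Computable paths and an example

Put
$$\psi_P:=\psi(X_1,I),\qquad \psi_D:=\psi(I,X_1),\qquad h_1:=\psi_P+\psi_D .$$
The matrices $X_1$ and $S_1$ represent the same parameter vector as the given $P$ and $Q$. A path described by linear combinations of $I$, $X_1$ and $S_1$ is therefore available to the method.

**Lemma 4.1** *Let $(P,Q)$ move linearly in $t$, and let $\sigma(t)=\|\dot X\|_X$. Write $\Delta$ for the change between $t$ and $t'>t$. Then*
$$(t'-t)\int_t^{t'}\sigma^2=h(X(t),X(t'))=\langle\Delta P,\Delta Q\rangle-\langle\Delta X,\Delta Q\rangle-\langle\Delta P,\Delta S\rangle. \tag{4.1}$$
*In particular, the $X$-length of a segment is at most the square root of $h$ between its end centers.*

*Proof.* By (2.1), $\langle\dot X-\dot P,\dot S-\dot Q\rangle=0$. Hence
$$\sigma^2=-\langle\dot X,\dot S\rangle=\langle\dot P,\dot Q\rangle-\langle\dot X,\dot Q\rangle-\langle\dot P,\dot S\rangle .$$
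Integrating and multiplying by $t'-t$ gives the right-hand side of (4.1). Since $\langle\Delta X-\Delta P,\Delta S-\Delta Q\rangle=0$, this equals $-\langle\Delta X,\Delta S\rangle=h$. The last claim follows from Cauchy–Schwarz. □

### 4.1 Paths with one bend

For $(\theta,\omega)\in[0,1]^2$ let $P=(1-\theta)I+\theta X_1$ and $Q=(1-\omega)I+\omega S_1$. For $j\ge1$ let $\gamma_j$ be the polygonal path
$$(0,0)\ \to\ (1-2^{-j},\,2^{-j})\ \to\ (1,1).$$
Let $\gamma_{-j}$ be its mirror image, with $\theta$ and $\omega$ exchanged.

**Lemma 4.2** *The $X$-length of $\gamma_j$ is at most $2j\,[2(\psi_P+2^{-j}\psi_D)]^{1/2}$. The same holds for $\gamma_{-j}$ with $\psi_P$ and $\psi_D$ exchanged.*

*Proof.* At a center, (2.1) gives
$$\langle X,Q\rangle+\langle P,S\rangle=n+\langle P,Q\rangle. \tag{4.2}$$
Expand this, and add $(\omega-\theta)\ln\det X_1-2n$ to both sides. We obtain
$$(1-\omega)\psi(X,I)+\omega\psi(X,X_1)+(1-\theta)\psi(I,X)+\theta\psi(X_1,X)=\theta(1-\omega)\psi_P+\omega(1-\theta)\psi_D. \tag{4.3}$$

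Put $\kappa=2^{-j}$ and $\Psi=\psi_P+\kappa\psi_D$. On the first edge $\theta=t(1-\kappa)\ge t\kappa=\omega$, so (4.3) yields $(1-\theta)h(I,X)\le t\Psi$. By Lemma 4.1,
$$\int_0^t\sigma^2\le\Psi/(1-\theta).$$
For $i=1,\dots,j$, consider the piece of the edge on which $1-\theta$ falls from $2^{1-i}$ to $2^{-i}$. Its $t$-length is at most $2^{1-i}$, and on it $\int\sigma^2\le2^i\Psi$. So its $X$-length is at most $\sqrt{2\Psi}$.

Traverse the second edge backwards, with $1-\theta=t\kappa$ and $1-\omega=t(1-\kappa)$. Now (4.3) yields $\omega\,h(X,X_1)\le t\Psi$, and the same argument applies. The claim for $\gamma_{-j}$ follows by exchanging the primal and the dual. □

### 4.2 Paths that shrink the data

For large $d$ it is better to pass near the origin, which has the effect of raising the barrier parameter temporarily. Let $P=\rho_0I+\rho_1X_1$ and $Q=\rho_0I+\rho_1S_1$. For $j\ge1$ let $\gamma'_j$ be the polygonal path whose vertices $(\rho_0,\rho_1)$ are
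$$(1,0),\qquad (2^{-i},2^{i-j})\ \ (i=0,\dots,j),\qquad (0,1).$$
It lies in $\Lambda$ because $P,Q\succ0$ along it.

**Lemma 4.3** *If $h_1\le2^jn$, each of the $j+2$ edges of $\gamma'_j$ has $X$-length at most $\sqrt{13n}$.*

*Proof.* For a center $(X,S)$ put $k_0=\operatorname{tr}X+\operatorname{tr}S$ and $k_1=\langle X,S_1\rangle+\langle X_1,S\rangle$. Both are positive. At each vertex, (4.2) gives
$$\rho_0k_0+\rho_1k_1=n+n(\rho_0+\rho_1)^2+\rho_0\rho_1h_1\le6n. \tag{4.4}$$
On each edge $\Delta\rho_0\le0\le\Delta\rho_1$, so $\langle\Delta P,\Delta Q\rangle\le n$. Thus (4.1) bounds $h$ by
$$n+|\Delta\rho_0|\,k_0(\text{end})+\Delta\rho_1\,k_1(\text{start}).$$
On an inner edge $|\Delta\rho_0|=\rho_0(\text{end})$ and $\Delta\rho_1=\rho_1(\text{start})$, so this is at most $13n$ by (4.4). On the first and last edges it equals $n+2^{-j}(2n+h_1)\le3n$. □

### 4.3 The upper bound

Our method works in rounds $k=1,2,\dots$, and stops as soon as it has followed some path to its end. In round $k$ it does the following.

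1. For each integer $j\ne0$ with $j^2\le2^k$, follow $\gamma_j$ from the start for at most $2^k/j^2$ systems.
2. If $j=\lfloor2^k/\sqrt n\rfloor\ge1$, follow $\gamma'_j$ from the start for at most $160\cdot2^k$ systems.

Round $k$ uses $O(2^k)$ systems. Let $F\le F^*$ be the numbers $1+\psi_P$ and $1+\psi_D$ in increasing order.

**Theorem 4.1** *The method solves every instance, and the number of systems it uses is both*
$$O\big(\sqrt F\,[1+\ln(F^*/F)]^3\big)\qquad\text{and}\qquad O\big(\sqrt n\,[1+\ln(1+F^*/n)]\big). \tag{4.5}$$

*Proof.* Choose $j\ge1$ with $2^{j-1}\le F^*/F<2^j$. By Lemmas 3.3 and 4.2, one of $\gamma_{\pm j}$ needs $O(j\sqrt F)$ systems. It is completed in a round with $2^k=O(j^3\sqrt F)$.

By Lemmas 3.3 and 4.3, step 2 is completed as soon as its index satisfies $2^jn\ge h_1$. Since $h_1\le2F^*$, this gives the second bound. □

*Proof of Theorem 3.1(a).* Let $a$ and $a'$ be the norms of the positive and negative parts of $u$. From
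$$\psi_P=\sum_i(e^{u_i}-1-u_i),\qquad \psi_D=\sum_i(e^{-u_i}-1+u_i)$$
we get $1+\psi_P\le e^a+a'^2/2$ and $1+\psi_D\le e^{a'}+a^2/2$. By (3.1), $a+a'\le d$ and $a,a'\le d/\sqrt2$. Therefore
$$FF^*=O(e^d).$$

The first bound in (4.5) is $O((FF^*)^{1/4})=O(e^{d/4})$. Put $\xi=e^{d/2}/n$. If $\xi\le1$, then $e^{d/4}=O(\Phi)$ and we are done.

If $\xi>1$, then $\Phi=\Theta(\sqrt n\,(1+\ln\xi))$, and there are two cases.

- If $F\ge n/\xi$, then $F^*/n=O(\xi^3)$, and the second bound is $O(\Phi)$.
- If $F=n/\xi'$ with $\xi'>\xi$, then $F^*/F=O(\xi'^4)$. The first bound is $O(\sqrt{n/\xi'}\,(1+\ln\xi')^3)=O(\sqrt n)$. □

**Example 4.1** The straight segment does not achieve this bound. Let $N=n-1\ge4$, let $L$ be spanned by $\operatorname{Diag}(N,1,\dots,1)$, and let $X_1=\operatorname{Diag}(4N,1,\dots,1)$. Then $d=\sqrt2\ln(4N)$.

The primal center at the midpoint of the segment has the form $\operatorname{Diag}(x,x',\dots,x')$, with $x=(1+4N)/2+N(x'-1)>N$. Dual feasibility gives
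$$1/x'=3/2+1/(8N)-1/x\ge5/4 .$$
So the segment has $X$-length at least $\sqrt N\ln(5/4)=\Omega(e^{d/(2\sqrt2)})$. On the other hand $\psi_D\le d$, and Theorem 4.1 gives $O(d^{7/2})$ systems.

## 5 The lower bound

We prove a more detailed statement than Theorem 3.1(b). Write $\chi(R):=\ln(1+\sqrt{R/n})$.

**Theorem 5.1** *There are absolute constants $c,M_0>0$ with the following property. Let $M\ge M_0$ and $d:=2\ln(1+M)\le\sqrt n$. Consider a method that stops after at most $T:=\lfloor c\sqrt n\,\chi(M)\rfloor$ systems. Then there is an instance with $X_0=S_0=I$ and $\mu_0=\mu_1=1$ such that:*

(i) *$X_1$ has eigenvalues $1+M$ and $1/(1+M)$, and all its other eigenvalues are $1$, so that $d_\Lambda(\lambda_0,\lambda_1)=d$;*

(ii) *if the output $\hat X$ is positive definite, then $\delta(\hat X,X_1)\ge\sqrt2\,\ln(\min\{M,n\}/18)$;*

(iii) *if $M\ge64n$, then $\hat X$ is not feasible for the new primal problem.*

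Taking $M=e^{d/2}-1$ gives Theorem 3.1(b). Indeed, $\sqrt n\,\chi(M)\ge\Phi(n,d)/2$, and the bound in (ii) exceeds $0.1$ when $d_0$ is large. Taking $M=64n$ gives the example in the introduction, since (ii) then implies $\delta(\hat X,X_1)\ge\delta(X_0,X_1)-10$.

### 5.1 Two lemmas

For a subspace $E\subseteq\mathbb R^n$, let $\Pi$ be the orthogonal projector onto $E^\perp$, and let
$$\operatorname{av}(B):=\langle B,\Pi\rangle/\dim E^\perp .$$
Let $\mathcal E(E)$ be the span of $I$ and the symmetric matrices with range in $E$.

The first lemma supplies new directions that the earlier answers cannot detect.

**Lemma 5.1** *There is an absolute constant $\zeta\in(0,1/2)$ such that, for all large $n$, there is an orthogonal decomposition $\mathbb S=\mathbb RI\oplus K\oplus K'$ with the following property. Suppose that:*

- *$E$ and $Z\subseteq E^\perp$ are subspaces of $\mathbb R^n$, and $n-\dim Z\le\zeta n$;*
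- *$\mathcal U\subseteq K+\mathcal E(E)$ and $\mathcal U'\subseteq K'+\mathcal E(E)$ are subspaces of dimension at most $\zeta n$;*
- *each of $\mathcal U_1,\dots,\mathcal U_{12}$ is $\mathcal U$ or $\mathcal U'$;*
- *$\Gamma=[\,I+\Gamma',\ \Gamma''\,]$ is a $12\times18$ matrix, where the entries of $\Gamma'$ and $\Gamma''$ have absolute values at most $\zeta$ and $2$ respectively.*

*Then there are orthonormal vectors $f_1,\dots,f_{18}\in Z$ such that*
$$f_i^\top Bf_j=0\qquad(i\ne j,\ B\in\mathcal U+\mathcal U'), \tag{5.1}$$
$$\sum_{i=1}^{18}\Gamma_{ki}\,[\,f_i^\top Bf_i-\operatorname{av}(B)\,]=0\qquad(B\in\mathcal U_k,\ k=1,\dots,12). \tag{5.2}$$

The second lemma says that any Newton system can be answered consistently with one of six suitable candidates. These are indexed by $a=(j,\pm)$ for $j=1,2,3$. We call $(j,+)$ and $(j,-)$ *partners*.

**Lemma 5.2** *Let $U,U'$ be orthogonal subspaces of $\mathbb S$, and let $x_a\perp U'$ and $s_a\perp U$ for the six indices $a$. Suppose that*
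$$\langle x_a,s_b\rangle=\begin{cases}g&\text{if }a=b,\\ g'+\beta&\text{if $a$ and $b$ are partners},\\ g'&\text{otherwise},\end{cases} \tag{5.3}$$
*where $0<g\le g'$ and $\beta\ge6g'$. Then for every positive $H$ and every $r$ there are an index $a$ and matrices $x,s$ with*
$$Hx+s=r,\qquad\langle x,s\rangle=0,\qquad x\perp U'+\mathbb Rs_a,\qquad s\perp U+\mathbb Rx_a .$$

### 5.2 The state of the adversary

We now prove Theorem 5.1. We take $c\le\min\{1/60,\zeta/66\}$ and then take $M_0$ large. Since $\sqrt n\ge2\ln(1+M_0)$, the order $n$ is also large, and $T\ge1$. Since $\chi(M)\le d\le\sqrt n$, we have
$$T+1\le\sqrt n\,\chi(M)/30,\qquad 22(T+2)\le\zeta n. \tag{5.4}$$

Put
$$\epsilon=\frac1{1+M},\qquad\tau=1+\frac{\epsilon M^2}n,\qquad q=\min\{1,2/\tau\},\qquad p=\frac{1-q\tau}{\tau-q}.$$
Then $p<0$ and $(p+q)\tau=1+pq$. The method is given $P=pI$ and $Q=qI$.

The adversary keeps the spans $\mathcal U$ and $\mathcal U'$ of the matrices $x$ and $s$ returned so far. It also keeps a subspace $E\subseteq\mathbb R^n$, a number $R\in[0,M]$, and orthogonal vectors $v,w\in E$ with $\|v\|^2=\|w\|^2=M-R$. These define
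$$X=I+vv^\top-\epsilon ww^\top+\phi\Pi,\qquad S=I+ww^\top-\epsilon vv^\top+\phi\Pi, \tag{5.5}$$
where $\phi=(1-\epsilon)R/\dim E^\perp$. The terms $\phi\Pi$ stand in for the parts of the two eigenvectors that have not yet been chosen. When $R=0$ we have $XS=I$, and $X$ has the spectrum required in (i).

Since $(1-\epsilon)M=\epsilon M^2$, both matrices in (5.5) always have trace $\tau n$. So if $X$ and $\tilde S$ come from any two states, then
$$\langle X-P,\tilde S-Q\rangle=\langle X,\tilde S\rangle-n. \tag{5.6}$$

The adversary maintains three invariants:

- (I1) $\mathcal U\perp\mathcal U'$;
- (I2) $\mathcal U\subseteq K+\mathcal E(E)$ and $\mathcal U'\subseteq K'+\mathcal E(E)$;
- (I3) $X-P\perp\mathcal U'$ and $S-Q\perp\mathcal U$.

Initially $\mathcal U$, $\mathcal U'$ and $E$ are zero, and $R=M$.

### 5.3 Six successors

Let $\alpha$ satisfy $\min\{5R/\sqrt n,\,R/2\}\le\alpha\le R/2$. Take
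$$Z=\{f\in E^\perp:\ f\perp Bv,\ f\perp Bw\ \text{ for all }B\in\mathcal U+\mathcal U'\}.$$
We shall choose orthonormal vectors $f_1,\dots,f_{18}\in Z$. The first twelve are named $e_a,e'_a$, and the last six $u_j,u'_j$.

Let $E_+$ be spanned by $E$ and these vectors, and let $R_+=R-2\alpha$. Write $n_+$, $\phi_+$ and $\Pi_+$ for the corresponding values of $\dim E^\perp$, $\phi$ and $\Pi$. Define
$$\begin{aligned}
v_a&=v+\sqrt\alpha\,(u_j+e_a), & w_a&=w+\sqrt\alpha\,(u'_j+e'_a) &&\text{for }a=(j,+),\\
v_a&=v+\sqrt\alpha\,(u'_j+e_a), & w_a&=w+\sqrt\alpha\,(u_j+e'_a) &&\text{for }a=(j,-).
\end{aligned}$$
Through (5.5) these give six pairs $(X_a,S_a)$.

We claim that the $f_i$ can be chosen so that all six pairs satisfy (I3). Put $y=v_a-v$ and $z=w_a-w$, and let $B\in\mathcal U'$. By the definition of $Z$, the cross terms in $X_a-X$ that involve $v$ or $w$ are orthogonal to $B$. What remains is the traceless matrix
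$$Y=yy^\top-\epsilon zz^\top-\phi_+\sum_if_if_i^\top+(\phi_+-\phi)\Pi .$$
Hence $\langle B,X_a-X\rangle=\langle B-\operatorname{av}(B)I,\,Y\rangle$. The multiple of $\Pi$ contributes nothing to this inner product.

Given (5.1), the inner product is therefore $\alpha$ times a sum of the form (5.2). To get its coefficients, put $1$ on the two vectors in $y$ and $-\epsilon$ on the two vectors in $z$, and subtract $\phi_+/\alpha$ from all eighteen entries. We use this as the row of $\Gamma$ indexed by $e_a$, with $\mathcal U_k=\mathcal U'$. In the same way, $\langle B,S_a-S\rangle$ for $B\in\mathcal U$ gives the row indexed by $e'_a$.

After $t\le T+1$ answers we have $\dim E=18t$ and $n-\dim Z\le22t$. By (5.4), the dimension hypotheses of Lemma 5.1 hold and $n_+\ge n/2$. Also $\phi_+\le2R/n$, so $\epsilon+\phi_+/\alpha\le\zeta$. Lemma 5.1 now proves the claim. Conditions (5.1) and (5.2) persist if any $f_i$ is replaced by $-f_i$.

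### 5.4 Answering a Newton system

Given $(H,r)$, the adversary forms the six successors with
$$\alpha=5\,(R+R^2/n)^{1/2}.$$
We show below that $R\ge\min\{M,n\}/9$ throughout. So $R$ is large, $\alpha\le R/4$, and this choice is admissible.

Put $x_a=X_a-P$ and $s_a=S_a-Q$. By (5.6),
$$\langle x_a,s_b\rangle=2\epsilon M^2+\phi_+^2n_++(v_a^\top w_b)^2-\epsilon(v_a^\top v_b)^2-\epsilon(w_a^\top w_b)^2+\epsilon^2(w_a^\top v_b)^2 .$$
Here $v_a^\top v_b=w_a^\top w_b$ equals $M-R_+$ if $a=b$, and $M-R$ otherwise. Also, $v_a^\top w_b$ equals $\alpha$ for partners and $0$ otherwise. Thus (5.3) holds with $\beta=(1+\epsilon^2)\alpha^2$ and
$$g=2\epsilon[M^2-(M-R_+)^2]+\phi_+^2n_+,\qquad g'=2\epsilon[M^2-(M-R)^2]+\phi_+^2n_+ .$$
We have $0<g\le g'\le4R+2R^2/n$, so $\beta\ge6g'$.

Write $\mathcal E_+=\mathcal E(E_+)$, and put
$$U=\mathcal U+(K\cap\mathcal E_+^\perp),\qquad U'=\mathcal U'+(K'\cap\mathcal E_+^\perp).$$
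These subspaces are orthogonal by (I1) and (I2). Since $x_a,s_a\in\mathcal E_+$ and every successor satisfies (I3), we have $x_a\perp U'$ and $s_a\perp U$.

Lemma 5.2 now gives $a$, $x$ and $s$. The adversary returns $(x,s)$, adds these matrices to $\mathcal U$ and $\mathcal U'$, and moves to successor $a$. Invariants (I1) and (I3) follow directly from the lemma. For (I2), note that
$$x\in(K'\cap\mathcal E_+^\perp)^\perp=K+\mathbb RI+\mathcal E_+=K+\mathcal E_+,$$
and similarly for $s$.

It remains to bound $R$. As long as $R_+\ge R/2$,
$$\chi(R)-\chi(R_+)\le\frac{\sqrt R-\sqrt{R_+}}{\sqrt n+\sqrt{R_+}}\le\frac{10\sqrt2\,(1+R/n)^{1/2}}{\sqrt n+\sqrt R}\le\frac{15}{\sqrt n}.$$
By (5.4) and induction, $\chi(R)\ge\chi(M)/2$ throughout the first $T+1$ answers. That is,
$$\sqrt{R/n}\ \ge\ \big(1+\sqrt{M/n}\big)^{1/2}-1 .$$
This implies
$$R\ge\min\{M,n\}/9,\qquad\text{and}\qquad R\ge4n\ \text{ if }M\ge64n. \tag{5.7}$$

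### 5.5 The instance

When the method outputs $\hat X$, the adversary answers one more system, with $H$ the identity and $r=\hat X-P$. Let $\bar S$ be the matrix $S$ of the resulting state.

It then forms six successors with $\alpha=R/2$, so that $R_+=0$. Choose one of them, in a way specified below, and call it $(X_1,S_1)$. Then $X_1S_1=I$, and (5.6) gives $\langle X_1-P,S_1-Q\rangle=0$. Define
$$L=\mathcal U+\mathbb R(X_1-P).$$
By (I1) and (I3), $L^\perp$ contains $\mathcal U'$ and $S_1-Q$. So every answer given was the true solution of (2.2) for this $L$, and the method does output $\hat X$ on this instance. Moreover $(X_1,S_1)$ is the center for $(AP,Q,1)$, and $(I,I)$ is the center for $(AI,I,1)$. This proves (i).

For (ii), suppose that $\hat X\succ0$. Every unit vector $f$ satisfies $(f^\top\hat Xf)(f^\top\hat X^{-1}f)\ge1$. Hence one of the two products
$$(u_1^\top\hat X^{-1}u_1)(u_1'^\top\hat Xu'_1),\qquad(u_1'^\top\hat X^{-1}u'_1)(u_1^\top\hat Xu_1)$$
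is at least $1$. Suppose it is the first, and take $a=(1,+)$. The other case is the same with $a=(1,-)$.

By choosing the signs of $u_1$ and $u'_1$ we can ensure that
$$v_a^\top\hat X^{-1}v_a\ge\alpha\,u_1^\top\hat X^{-1}u_1,\qquad w_a^\top\hat Xw_a\ge\alpha\,u_1'^\top\hat Xu'_1 .$$
Now $X_1\succeq v_av_a^\top$ and $X_1^{-1}\succeq w_aw_a^\top$. So the extreme eigenvalues of $\hat X^{-1}X_1$ have ratio at least $\alpha^2$. Therefore $\delta(\hat X,X_1)\ge\sqrt2\ln\alpha$, and (ii) follows from (5.7).

For (iii), note that $\tau\ge(M+1)/n$, so $q\le2n\epsilon$. With $R\ge4n$ as in (5.7),
$$\bar S-Q\succeq[\,\epsilon(1+R)-q\,]\,I\succeq0 .$$
Suppose that $\hat X\in P+L$. Then the extra answer was $x=\hat X-P$, so this matrix lies in $\mathcal U$. By (I3),
$$\langle\hat X,\bar S-Q\rangle=\langle P,\bar S-Q\rangle=pn(\tau-q)<0 .$$
Hence $\hat X$ is not positive semidefinite. This completes the proof of Theorem 5.1. □

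## 6 Justification of the two lemmas

### 6.1 Proof of Lemma 5.1

We use Gordon's escape theorem ([5]; see [16, Theorem 9.4.7]) in the following form. Let $\mathcal T$ be a subset of the unit sphere of a Euclidean space. Let $W=\mathbb E\sup_{B\in\mathcal T}\langle G,B\rangle$, where $G$ is a standard Gaussian vector. There is an absolute constant $c_0$ such that a uniformly random subspace of codimension at least $c_0(W^2+1)$ misses $\mathcal T$ with probability at least $3/4$.

*The splitting.* In the space of traceless matrices, let $\mathcal T$ consist of those $B$ with $\|B\|=1$ and trace norm at most $\theta\sqrt n$. A standard Gaussian element of $\mathbb S$ has expected spectral norm $O(\sqrt n)$, so $W=O(\theta n)$.

Let $K$ be a uniformly random subspace of half the dimension, rounded down, and let $K'$ be its orthogonal complement. Both are uniformly distributed, with codimension at least $n^2/5$. For a small absolute $\theta\in(0,1)$ and large $n$, both miss $\mathcal T$ with positive probability. Fix such a pair.

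The positive eigenvalues of a unit $B\in K\cup K'$ sum to more than $\theta\sqrt n/2$. Put $\kappa=\theta^2/16$. The largest $\lceil\kappa n\rceil-1$ eigenvalues contribute at most $\theta\sqrt n/4$. Therefore
$$\operatorname{eig}_{\lceil\kappa n\rceil}(B)\ge\kappa\|B\|/\sqrt n\qquad(B\in K\cup K'). \tag{6.1}$$
We take $\zeta$ sufficiently small in terms of $\kappa$.

*Compression.* Let $B^\circ$ be the compression of $B-\operatorname{av}(B)I$ to $E^\perp$. It is traceless, and it vanishes for $B\in\mathcal E(E)$. So for $B\in\mathcal U\cup\mathcal U'$ we have $B^\circ=B_0^\circ$ with $B_0\in K\cup K'$.

Since $B_0$ is traceless and $\dim E\le\zeta n$, we have $|\operatorname{av}(B_0)|\le2\sqrt\zeta\,\|B_0\|/\sqrt n$. Also $\|B^\circ\|\le\|B_0\|$. With $J=\lceil\kappa n/2\rceil$, eigenvalue interlacing and (6.1) give
$$\operatorname{eig}_J(B^\circ)\ge\tfrac\kappa2\,\|B^\circ\|/\sqrt n\qquad(B\in\mathcal U\cup\mathcal U'). \tag{6.2}$$

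*A nearest point.* Call $f=(f_1,\dots,f_{18})$ a *frame* if its vectors are orthonormal, lie in $Z$ and satisfy (5.1). Frames exist, since the vectors can be chosen one at a time, and they form a compact set.

Let $\mathcal V=\mathcal U_1^\circ\oplus\dots\oplus\mathcal U_{12}^\circ$. For a frame $f$ define $\Xi(f)\in\mathcal V$ by
$$\langle\Xi(f),(B_1,\dots,B_{12})\rangle=\sum_{k,i}\Gamma_{ki}\,f_i^\top B_kf_i .$$
Condition (5.2) says that $\Xi(f)=0$. Choose a frame $f$ minimizing $\|\Xi(f)\|$, and suppose that $\Xi(f)=-(B_1,\dots,B_{12})\ne0$. Put
$$C_i=\sum_k\Gamma_{ki}B_k,\qquad\rho=\max_k\|B_k\|=\|B_{k^*}\|.$$
Then $\|C_i\|\le24\rho$ for all $i$, and $\|C_{k^*}-B_{k^*}\|\le12\zeta\rho$.

Choose $f'_1,\dots,f'_{18}\in Z$ one at a time, so that all $36$ vectors are orthonormal and satisfy (5.1) in pairs. For large $n$, each $f'_i$ is confined to a subspace of $E^\perp$ of codimension at most
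$$\zeta n+35(2\zeta n+1)\le l:=\lfloor72\zeta n\rfloor .$$
By the Courant–Fischer theorem we can therefore ensure that $f_i'^\top C_if'_i\ge\operatorname{eig}_{l+1}(C_i)$.

Each $C_i$ is traceless, so
$$\operatorname{eig}_{l+1}(C_i)\ge-\frac{\sqrt l\,\|C_i\|}{\dim E^\perp-l}\ge-O(\sqrt\zeta)\,\frac\rho{\sqrt n}.$$
For $i=k^*$, Weyl's inequality and (6.2) give the better bound
$$\operatorname{eig}_{l+1}(C_{k^*})\ge\operatorname{eig}_J(B_{k^*})-\frac{12\zeta\rho}{\sqrt{J-l}}\ge\frac\kappa4\,\frac\rho{\sqrt n}.$$
For small $\zeta$ it follows that $\sum_if_i'^\top C_if'_i>0$, that is, $\langle\Xi(f'),\Xi(f)\rangle<0$.

For $t\in[0,1]$, the vectors $\sqrt{1-t}\,f_i+\sqrt t\,f'_i$ form a frame. Its image under $\Xi$ is $(1-t)\Xi(f)+t\,\Xi(f')$. For small $t>0$ this is shorter than $\Xi(f)$, a contradiction. □

### 6.2 Proof of Lemma 5.2

If $r=0$, take $x=s=0$. Otherwise write $H=G^2+N$, where $G$ is self-adjoint and positive definite and $N$ is skew. Put $\bar r=G^{-1}r$. The solutions of $Hx+s=r$ are
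$$x=\tfrac12G^{-1}(\bar r-z),\qquad s=\tfrac12G(\bar r+z)-Nx\qquad(z\in\mathbb S),$$
and they satisfy $4\langle x,s\rangle=\|\bar r\|^2-\|z\|^2$.

For a pair $\omega=(\xi,\sigma)$ of matrices define
$$\pi(\omega)=G\xi+G^{-1}(\sigma+N\xi),\qquad\nu(\omega)=G\xi-G^{-1}(\sigma+N\xi).$$
Direct calculation gives
$$\|\pi(\omega)\|^2-\|\nu(\omega)\|^2=4\langle\xi,\sigma\rangle, \tag{6.3}$$
$$2\langle s,\xi\rangle+2\langle x,\sigma\rangle=\langle\bar r,\pi(\omega)\rangle+\langle z,\nu(\omega)\rangle .$$
Let $\Omega_a=(U+\mathbb Rx_a)\times(U'+\mathbb Rs_a)$. We thus seek $a$ and $z$ with
$$\|z\|=\|\bar r\|,\qquad\langle z,\nu(\omega)\rangle=-\langle\bar r,\pi(\omega)\rangle\quad\text{for all }\omega\in\Omega_a. \tag{6.4}$$

The $6\times6$ matrix (5.3) is a nonsingular block-diagonal matrix plus a matrix of rank one, so its rank is at least $5$. Its rank is also at most $\dim(U'^\perp/U)=\dim\mathbb S-\dim U-\dim U'$. Hence $\dim\Omega_a<\dim\mathbb S$, and $\nu(\Omega_a)$ is a proper subspace.

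Suppose that for some $a$,
$$|\langle\bar r,\pi(\omega)\rangle|\le\|\bar r\|\,\|\nu(\omega)\|\quad\text{for all }\omega\in\Omega_a. \tag{6.5}$$
Then the linear equations in (6.4) have a solution of norm at most $\|\bar r\|$. Adding a suitable vector orthogonal to $\nu(\Omega_a)$ makes the norm exactly $\|\bar r\|$, and we are done.

Suppose instead that (6.5) fails for every $a$, at some $\omega_a=(\xi_a,\sigma_a)$. Let $\pi'$ denote the component of $\pi$ orthogonal to $\bar r$. By (6.3),
$$\|\pi'(\omega_a)\|^2<4\langle\xi_a,\sigma_a\rangle .$$
In particular $\langle\xi_a,\sigma_a\rangle>0$. After multiplying $\omega_a$ by a nonzero scalar, we may therefore assume that
$$\xi_a\in t_ax_a+U,\qquad\sigma_a\in t_a^{-1}s_a+U',\qquad t_a>0 .$$
Then $\langle\xi_a,\sigma_b\rangle=(t_a/t_b)\langle x_a,s_b\rangle$ and $\|\pi'(\omega_a)\|<2\sqrt g$.

Choose a unit vector $(c_1,c_2,c_3)$ so that
$$\omega=(\xi,\sigma):=\sum_jc_j(\omega_{j,+}+\omega_{j,-})$$
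satisfies the two linear equations
$$\langle\bar r,\pi(\omega)\rangle=0,\qquad\sum_jc_j(t_{j,+}+t_{j,-})=0 .$$
The first equation and (6.3) give
$$4\langle\xi,\sigma\rangle\le\|\pi'(\omega)\|^2<\Big(4\sqrt g\sum_j|c_j|\Big)^2\le48g .$$
The second equation removes the constant part $g'$ of (5.3) from $\langle\xi,\sigma\rangle$, leaving
$$\langle\xi,\sigma\rangle=\sum_jc_j^2\Big[2(g-g')+\beta\Big(\frac{t_{j,+}}{t_{j,-}}+\frac{t_{j,-}}{t_{j,+}}\Big)\Big]\ge2(\beta+g-g')\ge12g .$$
These two inequalities contradict each other. □
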